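# Limits of Adaptive Weights in Smoothing Policy Iteration for Zero-sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Smoothing policy iteration (SPI) evaluates a policy in a zero-sum Markov game with a weighted LogSumExp function in place of the maximum over the $n$ adversarial actions. We determine how much the choice of weights can achieve in the worst case. Let the rewards lie in $[0,1]$, let $\rho$ be the approximation factor, let the discount factor be $\gamma\ge0.9$, and put $H=1/(1-\gamma)$. Uniform weights have long-run loss at most $\min\{H,\gamma H^2\log n/\rho\}$. We prove that every rule that fixes the weights before each evaluation, using all earlier values and stage matrices, has worst-case loss at least $\min\{H,(\gamma H^2\log n-3\log(nH^2))/\rho\}$ in every round. The hard game and its initial policy depend on the rule and on the number of rounds. As $\gamma\to1$, the leading term is unchanged even if the weights are computed from $(1-\kappa)H\log H$ exact Bellman sweeps, for any fixed $\kappa\in(0,1)$. With $O(H\log H)$ sweeps, exact convergence is possible. For targets that are expectations over sampled actions, the critical probability of missing an action is of order $H^{-2}$. At $5/H^2$ every rule without extra sweeps has the largest possible worst-case loss, and at $1/(12H^2)$ a simple rule converges linearly.

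**Index Terms**—Approximate dynamic programming, Lower bound, Policy iteration, Stochastic game.

## I. Introduction

Zero-sum Markov games (MGs) describe a protagonist who minimizes a discounted sum of rewards against an adversary who maximizes it. They are a standard model for robust control and adversarial reinforcement learning. Their value solves a minimax Bellman equation [2], and policy iteration approaches it by alternating policy evaluation (PEV) with policy improvement (PIM).

The cheapest PEV keeps both policies fixed [3], but the resulting method can cycle [4]. Recent work restores convergence by adding lookahead for both players [5] or by monitoring the Bellman residual [6]. The method of Hoffman and Karp [7] instead evaluates the protagonist against a best response. It converges, even with suitably inexact evaluations [8], but it maximizes over all adversarial actions throughout PEV.

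Ren *et al.* [1] proposed smoothing policy iteration (SPI) to avoid this maximization. SPI uses a weighted LogSumExp (WLSE) function in PEV and keeps the exact minimax step in PIM. Its distinguishing feature is the weight function. The authors use the current adversarial policy as the weights, and argue that this is more accurate than uniform weighting and permits sampling from large action spaces. Their error bound is cubic in the horizon $H=1/(1-\gamma)$. One may hope that better weights, learned from the whole run, give a better guarantee.

The known lower bounds do not decide this. Approximate policy iteration with evaluation error $\epsilon$ has long-run loss at most $2\gamma H^2\epsilon$ [9], [10], which is tight [9, Example 6.4], [11]. The tight examples inject a freely chosen error in each round. In SPI the error is generated by the game and by weights that the algorithm controls, and it vanishes when the weights sit on a best response. It is also known that a single smooth function cannot approximate the maximum much better than LogSumExp [12], [13]. This does not cover a function that is chosen anew at each state and round to fit its expected input.

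We show that adapting the weights gains almost nothing in the worst case. Rewards lie in $[0,1]$, the adversary has $n$ actions, and $\rho$ is the approximation factor. As in [1], the weights stay fixed during each PEV, and PIM is the exact minimax step. There are three contributions.

1) We construct games on which any rule for choosing the weights keeps a constant loss for any prescribed number of rounds (Theorem 1). The rule may be randomized and may use the entire history at all states, but it cannot read the transition kernel directly. The construction applies to general monotone surrogates of the maximum.

2) For $\gamma\ge0.9$, the best worst-case long-run loss of such a rule is
$$\min\left\{H,\ \frac{\gamma H^2\log n-O(\log(nH))}{\rho}\right\},$$
and uniform weights attain this expression (Corollary 1). At $\gamma=0.99$, no rule improves on them by even $0.5\%$, for any $n$ and $\rho$.

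3) We find the resources needed to overcome the bound. The critical probability of missing an action in a sampled target is $\Theta(H^{-2})$ (Theorem 2). The critical number of exact sweeps used to choose the weights is $\Theta(H\log H)$ (Corollary 1 and Theorem 3). On a fixed game, memory eventually removes the error, but a deterministic rule without sweeps can be forced into $\Theta(|\mathcal S|)$ inexact rounds first (Theorems 1 and 4).

Our construction starts from the move-or-stay chain of Bertsekas and Tsitsiklis [9] and uses a resisting-oracle argument [14]. The new component is a pair of paths whose values agree until the protagonist's own update separates them. This hides the worst adversarial action until the weights have been chosen.

## II. Preliminary

In this section, we define the games and the weight rules, and record the upper bound that we will match. Logarithms are natural unless marked, and $\|\cdot\|$ is the $\infty$-norm.

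### A. Zero-sum Markov games

A game has a finite state space $\mathcal S$, finitely many protagonist actions at each state, and adversarial actions $\mathcal U=\{1,\dots,n\}$ with $n\ge2$. It has a kernel $p$, rewards $r\in[0,1]$ and a discount factor $\gamma\in(0,1)$. For $v\in\mathbb R^{\mathcal S}$, the *stage matrix* at $s$ has entries
$$Q_v(s,a,u)=r(s,a,u)+\gamma\sum_{s'}p(s'|s,a,u)v(s'),$$
with rows $a$ and columns $u$. For a protagonist policy $\pi$, let $x_v^\pi(s)\in\mathbb R^n$ have entries $\sum_a\pi(a|s)Q_v(s,a,u)$. Writing $\max x$ for the largest entry of $x$, set
$$\mathcal T^\pi v(s)=\max x_v^\pi(s),\qquad \mathcal Tv(s)=\min_\pi\mathcal T^\pi v(s).$$
Both operators are monotone $\gamma$-contractions. Their fixed points satisfy $0\le v^*\le v^\pi\le H$.

### B. Smoothing policy iteration with a weight rule

**Definition 1** (Aggregator). An *aggregator* is a coordinatewise nondecreasing map $F:\mathbb R^n\to\mathbb R$ with $F(0)=0$ and $F(x+c\mathbf 1)=F(x)+c$ for all real $c$. Its *gap* at $x$ is $g_F(x)=\max x-F(x)$.

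An aggregator is $1$-Lipschitz and satisfies $\min x\le F(x)\le\max x$. The main example is
$$\mathrm{WLSE}_{w,\rho}(x)=\frac1\rho\log\sum_u w_ue^{\rho x_u},$$
where $w$ is a probability vector, possibly with zero entries.

SPI starts from a policy $\pi_0$. In round $k=0,1,\dots$, an aggregator $F_{k,s}$ is chosen at each state. PEV computes the unique solution of
$$v_k(s)=F_{k,s}\big(x^{\pi_k}_{v_k}(s)\big),\qquad s\in\mathcal S.\tag{1}$$
PIM takes $(\pi_{k+1},\mu_{k+1})$ to be a saddle point of each stage matrix $Q_{v_k}(s)$, with a fixed convention for ties. The algorithm of [1] uses WLSE with weights $\mu_k(\cdot|s)$. We measure the policy loss, the value error and the evaluation residual by
$$L_k=\|v^{\pi_k}-v^*\|,\qquad E_k=\|v_k-v^*\|,\qquad \epsilon_k=\|\mathcal T^{\pi_k}v_k-v_k\|.$$

A *sweep* maps $y$ to the vector $(F_s(x_y^\pi(s)))_s$, for any policy $\pi$ and any aggregators $F_s$. An application of $\mathcal T$ or $\mathcal T^\pi$ is a sweep.

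**Definition 2** (Rule). A *rule of depth $D$* over a class $\mathcal F$ chooses all the $F_{k,s}\in\mathcal F$, possibly at random, from the following data:

- the states, actions, rewards and discount factor, and the policies $\pi_0,\dots,\pi_k$;
- the vector $y$ and all stage matrices $Q_y$, for every $y$ obtained from one of $v_0,\dots,v_{k-1}$ by at most $D$ sweeps.

The rule is *forgetful* if there are an integer $m$ and a default $F^0\in\mathcal F$ such that $F_{k,s}=F^0$ whenever $Q_{v_j}(s)$ has identical columns for each $j$ with $\max\{0,k-m\}\le j<k$.

Memory and computation are otherwise unrestricted. Some limit on access to $p$ is needed, since a rule that knows $p$ can compute a best response and reproduce the Hoffman–Karp method.

The rule of [1] has depth $0$. It is forgetful if a fixed distribution serves both as $\mu_0$ and as the choice among identical columns. Mixtures with the uniform distribution, averages of past adversarial policies and multiplicative updates between rounds also have depth $0$.

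For fixed $\gamma$ and $n$, the *worst-case long-run loss* of a rule is
$$\mathcal L=\limsup_{k\to\infty}\ \sup_{\text{games},\ \pi_0}\ \mathbb E\,L_k.$$
Any guarantee that is uniform over games has an error floor of at least $\mathcal L$.

### C. The upper bound

The next lemma is the usual analysis of approximate policy iteration [8]–[10], written for a one-sided residual.

**Lemma 1** (Error propagation). *For any choice of aggregators,*
$$L_{k+1}\le\gamma L_k+\gamma H\epsilon_k,\qquad E_k\le\max\{L_k,H\epsilon_k\}.$$

*Proof.* Since $v_k\le\mathcal T^{\pi_k}v_k\le v_k+\epsilon_k$, iterating $\mathcal T^{\pi_k}$ gives
$$v_k\le\mathcal T^{\pi_k}v_k\le v^{\pi_k}\le v_k+H\epsilon_k.\tag{2}$$
Together with $v^{\pi_k}\ge v^*$, this bounds $E_k$. Next, $\mathcal T^{\pi_{k+1}}v_k=\mathcal Tv_k\le v_k+\epsilon_k$, so $v^{\pi_{k+1}}\le v_k+H\epsilon_k$. Applying $\mathcal T^{\pi_{k+1}}$ and using $v_k\le v^*+L_k$, we obtain
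$$v^{\pi_{k+1}}\le\mathcal Tv_k+\gamma H\epsilon_k\le v^*+\gamma L_k+\gamma H\epsilon_k.\qquad\blacksquare$$

Uniform weights have $\epsilon_k\le(\log n)/\rho$. They therefore satisfy
$$\mathcal L\le\min\left\{H,\ \frac{\gamma H^2\log n}{\rho}\right\}.\tag{3}$$

## III. Lower Bound

In this section, we prove a lower bound for any class of aggregators. We then apply it to WLSE and to sampled targets, and show what is needed to overcome it.

### A. Games that hide the worst action

Fix a class $\mathcal F$, a depth $D\ge0$ and positive numbers $B,g,h$ such that
$$\text{every }F\in\mathcal F\text{ has gap at least }g\text{ at some point of }[0,B]^n,\tag{4}$$
$$\gamma^{-D-3}B\le h\le\min\big\{H,\ \gamma H^2g-(\gamma^{-D-2}-1)HB\big\}.\tag{5}$$
Define
$$\theta=\gamma^{3/2}h,\qquad \eta=\frac{B}{\gamma^{D+1}\theta},\qquad \xi=\big(\gamma^{-D-2}-\gamma^{-D-3/2}\big)\frac BH.$$
Then $\gamma^2h<\theta<\gamma h$, $0<\eta<1$ and $\xi>0$.

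Let $Z$ be a finite $\xi/(4B)$-net of $\{z\in[0,1]^n:\max z=1\}$, contained in that set. Call $z\in Z$ *bad for $F$* if $g_F(Bz)\ge g-\xi/2$. The gap is $2$-Lipschitz and is unchanged by adding a constant to all coordinates. Hence, by (4), every $F\in\mathcal F$ has a bad vector.

For $z_0,\dots,z_N\in Z$, the game $G(z)$ has an absorbing state $o$ with reward $0$ and stages $i=0,\dots,N$. Stage $i$ consists of a *cell* $s_i$ and two *wires*, $\ell_{i,0},\dots,\ell_{i,D}$ and $d_{i,0},\dots,d_{i,D}$. We call $\ell_{i,0}$ the *latch* of the stage, and put $s_{-1}=s_{-2}=o$.

Each state of a stage has a protagonist action *move*, with reward $0$ and the following transitions.

| From | To | Probability |
|---|---|---|
| $s_i$ | $s_{i-1}$ | $1-\eta$ |
| $s_i$ | $\ell_{i,D}$ | $\eta z_i(u)$ |
| $s_i$ | $d_{i,D}$ | $\eta(1-z_i(u))$ |
| $\ell_{i,t}$, $t\ge1$ | $\ell_{i,t-1}$ | $1$ |
| $d_{i,t}$, $t\ge1$ | $d_{i,t-1}$ | $1$ |
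| $\ell_{i,0}$ or $d_{i,0}$ | $s_{i-2}$ | $1$ |

Cells and latches have a second action, *hold*. It is a self-loop with reward $(1-\gamma)\tau$, where the *threshold* $\tau$ equals $h$ at cells and $\theta$ at latches. All rewards lie in $[0,1]$ because $h\le H$. Always moving earns $0$, so $v^*=0$.

Let $\sigma_k$ be the policy that holds at $s_k$, holds at $\ell_{k+1,0}$ if $k<N$, and moves elsewhere. We start from $\pi_0=\sigma_0$.

**Lemma 2** (The error advances one stage). *Suppose $\pi_k=\sigma_k$. For any aggregators in round $k$:*

*(a) $L_k=E_k=h$.*

*(b) $v_k(\ell_{i,t})=v_k(d_{i,t})$ for all $t$ and all $i\ne k+1$. Consequently $Q_{v_k}(s)$ has identical columns for every $s\ne s_{k+1}$.*

*(c) If $k<N$ and $z_{k+1}$ is bad for $F_{k,s_{k+1}}$, then $\pi_{k+1}=\sigma_{k+1}$.*

*Proof.* Rewards are at most $(1-\gamma)h$, so $v_k$ and $v^{\pi_k}$ take values in $[0,h]$. Both equal $\tau$ at a holding state, which proves (a). Also, $v_k\le\gamma h$ at every moving state.

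For $i\ne k+1$, both wires of stage $i$ move, so their values at position $t$ equal $\gamma^{t+1}v_k(s_{i-2})$. The adversary only distributes probability between the two wires of a stage. This proves (b).

For (c), note that a hold row is constant. PIM therefore holds with probability one if the hold entry is below the maximum of the move row, and moves with probability one if it is above.

First consider a cell or latch whose move row is a constant $c$. Its hold entry is $\tau$ if it currently holds, and $(1-\gamma)\tau+\gamma c$ if it currently moves. In both cases, PIM holds if $c>\tau$ and moves if $c<\tau$.

- At a cell other than $s_{k+1}$, we have $c\le\gamma h<h$, so PIM moves.
- At the latch $\ell_{k+2,0}$, if it exists, we have $c=\gamma v_k(s_k)=\gamma h>\theta$, so PIM holds.
- At any other latch $\ell_{i,0}$, we have $c=\gamma v_k(s_{i-2})\le\gamma^2h<\theta$, so PIM moves.

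It remains to treat $s_{k+1}$. No holding state can be reached from $s_{k-1}$, so $v_k(s_{k-1})=0$. Thus $v_k(d_{k+1,D})=0$, while $v_k(\ell_{k+1,D})=\gamma^D\theta$. The move row at $s_{k+1}$ is
$$\gamma(1-\eta)h\,\mathbf 1+Bz_{k+1}.\tag{6}$$
Its maximum $\bar x=\gamma(1-\eta)h+B$ satisfies
$$h-\bar x=\frac hH+\big(\gamma^{-D-3/2}-1\big)B.$$
By (1), $v_k(s_{k+1})=\bar x-g'$, where $g'\ge g-\xi/2$ is the gap at $Bz_{k+1}$. The hold entry is $(1-\gamma)h+\gamma(\bar x-g')$. By (5), $\bar x$ exceeds it by
$$\gamma g'-\frac h{H^2}-\big(\gamma^{-D-3/2}-1\big)\frac BH\ \ge\ \gamma(g'-g)+\xi\ \ge\ \frac\xi2.\tag{7}$$
Hence PIM holds at $s_{k+1}$. $\blacksquare$

**Lemma 3** (The next stage is hidden). *Run a deterministic rule of depth $D$ on $G(z)$, or on the disjoint union of $G(z)$ with another game. Suppose that $\pi_j=\sigma_j$ on $G(z)$ for all $j\le k$. Then changing $z_{k+1},\dots,z_N$ changes neither the outcome of rounds $0,\dots,k-1$ nor the aggregators chosen in round $k$.*

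*Proof.* Call $y$ *balanced* if $y(\ell_{i,D})=y(d_{i,D})$ for all $i>k$. For such $y$, the matrices $Q_y$ do not depend on $z_{k+1},\dots,z_N$.

Let $j<k<i$. By Lemma 2(b), $v_j$ agrees on the two wires of stage $i$ at every position. At a position $t\ge1$, each sweep sets the value of a wire to $\gamma$ times its previous value at position $t-1$. After $q\le D$ sweeps, the wires therefore still agree at all positions $t\ge q$. So every vector shown to the rule before the PEV of round $k$ is balanced.

Now change $z_{k+1},\dots,z_N$ and use induction on $j<k$. If the data before round $j$ are unchanged, the rule chooses the same aggregators. The original $v_j$ is balanced, so it also solves (1) in the changed game. By uniqueness, PEV returns $v_j$ again. Its stage matrices, the next policy and the results of up to $D$ sweeps, with their matrices, are then unchanged. Hence the data before round $k$ are unchanged. $\blacksquare$

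**Theorem 1** (Lower bound for all rules). *Assume (4) and (5), and consider any rule of depth $D$ over $\mathcal F$.*

*(i) If the rule is deterministic, then for every $N$ there are a game with $(2D+3)(N+1)+1$ states and an initial policy such that $L_k=E_k=h$ for $0\le k\le N$.*

*(ii) If the rule is randomized, then for every $N$ and $\delta>0$ there are a finite game and an initial policy such that, with probability at least $1-\delta$, $L_k=E_k=h$ for $0\le k\le N$.*

*(iii) If the rule is forgetful, there are a finite game and an initial policy such that $L_k=E_k=h$ for all $k\ge0$.*

*In particular, every such rule has $\mathcal L\ge h$.*

*Proof.* (i) Choose $z_0$ arbitrarily. Suppose $z_0,\dots,z_k$ have been fixed so that $\pi_j=\sigma_j$ for $j\le k$. By Lemma 3, they determine $F_{k,s_{k+1}}$. Choose $z_{k+1}$ bad for this aggregator. Lemma 2(c) gives $\pi_{k+1}=\sigma_{k+1}$, and Lemma 2(a) completes the proof.

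(ii) Take $M$ disjoint copies of the game, with all vectors $z_i$ independent and uniform on $Z$. Condition on the random seed of the rule. Call a copy *alive at round $k$* if, for every $j<k$, its vector $z_{j+1}$ was bad for the aggregator used at its cell $s_{j+1}$ in round $j$. By Lemma 2, an alive copy has followed $\sigma_0,\dots,\sigma_k$.

Before round $k$, reveal $z_0,\dots,z_k$ in the alive copies and all vectors in the other copies. Apply Lemma 3 to one alive copy at a time. It shows that changing the unrevealed vectors affects neither the set of alive copies nor the aggregators of round $k$. The unrevealed vectors are thus still independent and uniform. Given what has been revealed, the alive copies survive the round independently, each with probability at least $1/|Z|$.

By backward induction on $k$, if $a$ copies are alive at round $k$, then the probability that none is alive at round $N$ is at most $(1-|Z|^{-(N-k)})^a$. Choose $M$ with $(1-|Z|^{-N})^M\le\delta$. Averaging over the seed, some fixed choice of the vectors has failure probability at most $\delta$. One surviving copy gives $L_k=E_k=h$ for all $k\le N$, since all values in every copy lie in $[0,h]$.

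(iii) Let $m$ and $F^0$ be as in Definition 2. Remove $o$, read the stage indices modulo $N$, and let every $z_i$ be bad for $F^0$. The policy $\sigma_k$ now holds at $s_k$ and $\ell_{k+1,0}$ for every $k$. Take $N\ge m+3$ with $2\gamma^Nh<\xi/2$.

The only step of Lemma 2 that changes is the identity $v_k(s_{k-1})=0$. We have $v_k(s_k)=h$, $v_k(s_{k+1})\le\gamma h$ and, for $2\le j<N$,
$$v_k(s_{k+j})\le\gamma\max\big\{v_k(s_{k+j-1}),\ \gamma^{D+1}v_k(s_{k+j-2})\big\}.$$
Hence $v_k(s_{k+j})\le\gamma^jh$, and in particular $v_k(s_{k-1})\le\gamma^{N-1}h$. Each entry of (6) therefore changes by at most $\gamma^Nh$. The margin in (7) changes by at most $2\gamma^Nh$ and remains positive. So Lemma 2 holds on the ring.

Suppose $\pi_j=\sigma_j$ for $j\le k$. By Lemma 2(b), the columns at $s_{k+1}$ were identical in every round $j<k$ with $j\not\equiv k\pmod N$. This includes the last $m$ rounds. The rule thus uses $F^0$ at $s_{k+1}$, and $\pi_{k+1}=\sigma_{k+1}$. Induction completes the proof. $\blacksquare$

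The games in (ii) have size exponential in $N$. We do not claim that this is necessary.

### B. The limit of the weight function

We now take $\mathcal F$ to be the class of all WLSE functions with arbitrary weights and with factor at most $\rho$.

**Corollary 1** (Uniform weights are nearly optimal). *Let $n\ge2$ and $\rho>0$.*

*(a) If $\gamma\ge0.9$, every WLSE rule of depth $0$ satisfies*
$$\mathcal L\ge\min\left\{H,\ \frac{\gamma H^2\log n-3\log(nH^2)}{\rho}\right\}.\tag{8}$$

*(b) Fix $\kappa\in(0,1)$. As $\gamma\to1$, uniformly in $n$ and $\rho$, every WLSE rule of depth $D\le(1-\kappa)H\log H$ satisfies*
$$\mathcal L\ge(1-o(1))\min\left\{H,\ \frac{\gamma H^2\log n}{\rho}\right\}.$$

*Proof.* Put $\Lambda=\log(nH^2)$ and
$$C_D=\gamma H^2\log n-1-(\gamma^{-D-2}-1)H\Lambda.$$
Let $\rho'=\max\{\rho,C_D/H\}$ and $B=\Lambda/\rho'$. Any weight vector has a coordinate $u$ with $w_u\le1/n$. Let $e_u$ be the corresponding unit vector. By Jensen's inequality, WLSE is nondecreasing in its factor, so
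$$F(Be_u)\le\frac1{\rho'}\log\Big(1+\frac{e^{\rho'B}}n\Big)=\frac{\log(1+H^2)}{\rho'}.$$
Thus (4) holds with $g=(\log n-H^{-2})/\rho'$. The number
$$h=C_D/\rho'=\min\{H,C_D/\rho\}$$
satisfies (5), provided that $C_D\ge\gamma^{-D-3}\Lambda$.

For (a), we have $(\gamma^{-2}-1)H=(1+\gamma)/\gamma^2\le2.35$ and $\Lambda>5$. Hence $C_0\ge\gamma H^2\log n-3\Lambda$. Since $H\ge10$,
$$\Lambda\le(1+2\log_2H)\log n\le H\log n.$$
It follows that $C_0\ge6\Lambda\ge\gamma^{-3}\Lambda$, and Theorem 1 applies.

For (b), we have $\gamma^{-D}\le e^{D/(H-1)}=O(H^{1-\kappa})$. Therefore
$$C_D=\gamma H^2\log n\,\big(1-O(H^{-\kappa}\log H)\big).$$
This exceeds $\gamma^{-D-3}\Lambda$ for large $H$, and Theorem 1 applies again. $\blacksquare$

The relative difference between (3) and (8) is at most $3(1+2\log_2H)/(\gamma H^2)$. This is below $0.44\%$ at $\gamma=0.99$.

Replacing WLSE by another equally smooth function gains at most a constant factor. Call an aggregator *$\rho$-smooth* if it is differentiable and $\|\nabla F(x)-\nabla F(y)\|_1\le\rho\|x-y\|$ for all $x,y$. WLSE has this property. A gap of order $(\log n)/\rho$ is known for a single smoothing [12], [13]. We include a short version of that argument because (4) requires a point in a bounded box.

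**Corollary 2** (Other smoothings). *If $\gamma\ge0.9$, every rule of depth $0$ over the $\rho$-smooth aggregators satisfies*
$$\mathcal L\ge\min\big\{H,\ 0.4H^2\lfloor\log_2n\rfloor/\rho\big\}.$$

*Proof.* Let $J=\lfloor\log_2n\rfloor$, $\rho'=\max\{\rho,0.4HJ\}$ and $t=2/\rho'$. Start with $x=0$ and a set $C$ of $2^J$ coordinates. The gradient of an aggregator is a probability vector, so some half $C'$ of $C$ has mass at most $1/2$ under $\nabla F(x)$. Smoothness gives
$$F(x+t\mathbf 1_{C'})=F\big(x+t(\mathbf 1_{C'}-\tfrac12\mathbf 1)\big)+\frac t2\le F(x)+\frac t2+\frac{\rho't^2}8.$$
Replace $x$ by $x+t\mathbf 1_{C'}$ and $C$ by $C'$. The coordinates in $C$ remain maximal. So the maximum rises by $t$, and the gap rises by at least $1/(2\rho')$.

After $J$ steps, (4) holds with $B=2J/\rho'$ and $g=J/(2\rho')$. For $H\ge10$ we have $2\gamma^{-3}\le0.4H^2\le0.45H^2-4.7$. Hence $h=0.4H^2J/\rho'$ satisfies (5) with $D=0$. $\blacksquare$

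### C. Sampling, depth and memory

The actor-critic algorithm of [1] fits its value function to targets built from sampled adversarial actions. We idealize it by making the fit exact, and by taking exact expectations over the protagonist's action and the next state.

**Definition 3** (Sampled aggregator). Let $C\subseteq\mathcal U$ be a random nonempty set, and let $F_C$ be a random aggregator that depends only on the coordinates in $C$. Their joint law does not depend on the input $x$. Then $F(x)=\mathbb E\,F_C(x)$ is a *sampled aggregator* with *miss probability* $\max_u\Pr(u\notin C)$.

Our convergence results use the following lemma. Put $\lambda=(1+\gamma)/2$ and $M_k=\max\{L_k,E_k\}$.

**Lemma 4** (Small relative residuals). *If $\epsilon_k\le(M_k+M_{k-1})/(6H^2)$ for all $k\ge1$, then $M_k\le H\lambda^{k-1}$ for all $k$.*

*Proof.* Let $b_k=H\lambda^{k-1}$, so that $b_{k-1}\le2b_k$. The claim holds for $k=0,1$ because $M_k\le H$. Assume it for $k-1$ and $k$. Then $\epsilon_k\le b_k/(2H^2)$, and Lemma 1 gives
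$$L_{k+1}\le\Big(\gamma+\frac1{2H}\Big)b_k=b_{k+1}.$$
If $M_{k+1}>b_{k+1}$, then $M_{k+1}=E_{k+1}>L_{k+1}$. Lemma 1 now gives
$$M_{k+1}\le H\epsilon_{k+1}\le\frac{M_{k+1}+b_k}{6H}\le\frac{M_{k+1}}{2H},$$
a contradiction. $\blacksquare$

**Theorem 2** (Critical miss probability). *Let $\gamma\ge0.9$.*

*(a) Every rule of depth $0$ over sampled aggregators with miss probability at least $5/H^2$ has $\mathcal L=H$.*

*(b) For $k\ge1$, let $F_{k,s}(x)=\mathbb E\max_{u\in C}x_u$. Suppose that $C$ always contains a chosen action $\hat u$ in the support of $\mu_k(\cdot|s)$, and that the miss probability is at most $1/(12H^2)$. Then $M_k\le H\lambda^{k-1}$ in every game.*

*Proof.* (a) If $u\notin C$, then $F_C(Be_u)=0$. Otherwise $F_C(Be_u)\le B$. Choosing the action most likely to be missed gives (4) with $g=5B/H^2$. Take $B=\gamma^3H$ and $h=H$. Then
$$\gamma H^2g-(\gamma^{-2}-1)HB\ge(5\gamma-2.35)\gamma^3H\ge H,$$
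so (5) holds and Theorem 1 applies.

(b) Write $x=x^{\pi_k}_{v_k}(s)$ and $x'=x^{\pi_k}_{v_{k-1}}(s)$. Since $(\pi_k,\mu_k)$ is a saddle point of $Q_{v_{k-1}}(s)$, the action $\hat u$ maximizes $x'$. Hence
$$\max x-F_{k,s}(x)\le\frac{\max x-x_{\hat u}}{12H^2}\le\frac{2\|x-x'\|}{12H^2}\le\frac{E_k+E_{k-1}}{6H^2}.$$
Lemma 4 applies. $\blacksquare$

Part (a) holds even if the exact maximum is taken over the sample. At $\gamma=0.99$, it covers every scheme that inspects at most $99.95\%$ of the actions in expectation. It also covers $K$ independent draws from any weights whenever $K\le(n-1)\log(H^2/5)$, since some action is missed with probability at least $(1-1/n)^K\ge e^{-K/(n-1)}$.

We next show that the depth in Corollary 1(b) has the right order. Lookahead of this order also appears in [5], where both players use it.

**Theorem 3** (Sufficient depth). *Let $D\ge H\log(12H^3)$. In each round $k\ge1$, compute $y=(\mathcal T^{\pi_k})^Dv_{k-1}$ and put all the weight at $s$ on a maximizer of $x_y^{\pi_k}(s)$. Then $M_k\le H\lambda^{k-1}$ in every game, for every $\rho$.*

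*Proof.* Let $e=\|y-v^{\pi_k}\|$, so that $e\le\gamma^D(E_{k-1}+L_k)$. The operator $\widetilde{\mathcal T}$ on the right of (1) satisfies $\widetilde{\mathcal T}y=\mathcal T^{\pi_k}y$. Hence $\|\widetilde{\mathcal T}v^{\pi_k}-v^{\pi_k}\|\le2e$, and so $\|v_k-v^{\pi_k}\|\le2He$. By (2),
$$\epsilon_k\le2H\gamma^D(M_{k-1}+M_k).$$
Since $\gamma^D\le1/(12H^3)$, Lemma 4 applies. $\blacksquare$

Finally, the game in Theorem 1(i) must grow with $N$. The proof uses the dimension count familiar from learning linear functions without noise [15].

**Theorem 4** (Sufficient memory). *There is a deterministic WLSE rule of depth $0$ for which, in every game, $\epsilon_k>0$ in at most $|\mathcal S|-1$ rounds.*

*Proof.* In round $k$, choose a kernel $\hat p$ that reproduces $Q_{v_0},\dots,Q_{v_{k-1}}$. One exists because the true kernel does. Put all the weight on a pure stationary best response to $\pi_k$ in the model $\hat p$.

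Suppose that $v_k$ lies in the linear span of $\mathbf 1,v_0,\dots,v_{k-1}$. Then $p$ and $\hat p$ give the same stage matrices at $v_k$. So $v_k$ solves the model's evaluation equation, and it equals the model's worst-case value of $\pi_k$. It is therefore a fixed point of the model's worst-case operator, which agrees with $\mathcal T^{\pi_k}$ at $v_k$. Thus $\epsilon_k=0$. The span can grow at most $|\mathcal S|-1$ times. $\blacksquare$

By Lemma 1, this rule converges on each fixed game, so Theorem 1(iii) cannot hold for all rules. Lemma 1 also shows that $L_0=\dots=L_N>0$ requires $N$ inexact rounds. For this rule, that requires more than $N$ states. The $3N+4$ states used in Theorem 1(i) at depth $0$ are therefore optimal up to a constant factor.

## IV. Verification on Examples

In this section, we work through two games with two states each. The first shows the bound (3) being approached. The second revisits the example used in [1].

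### A. A two-state MG for uniform weights

At either state, *move* leads to the other state, with reward $1/2$ if $u=1$ and reward $0$ otherwise. *Hold* is a self-loop with reward $1/2+h/H$, where $0<h\le H/2$. Then $v^*=H/2$. With uniform weights, the gap of a move row is
$$g=\frac1\rho\log\frac n{1+(n-1)e^{-\rho/2}}.$$
Suppose one state holds and the other moves. After subtracting $v^*$, we obtain the following quantities.

| Current action | Value | Maximum of move row | Hold entry |
|---|---|---|---|
| hold | $h$ | $\gamma(\gamma h-g)$ | $h$ |
| move | $\gamma h-g$ | $\gamma h$ | $(1-\gamma)h+\gamma(\gamma h-g)$ |

If $h<\gamma H^2g$, the states exchange actions in every round and the loss is always $h$. For $\gamma=0.9$, $n=2$ and $\rho=20$, we may take $h=3.118$, while the bound (3) is below $3.120$.

Adaptive weights do help in this game. Putting all the weight on $u=1$ makes PEV exact, and the next policy is optimal. The wires of Section III-A are what prevent such a correction.

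### B. The two-state MG of van der Wal

The example of [4] used in [1] has $\gamma=3/4$ and an absorbing state of value $0$. With its original rewards, the stage matrix at the other state is
$$\begin{pmatrix}-3+\frac34v&-6+\frac14v\\[2pt]-2+\frac34v&-1+\frac34v\end{pmatrix},$$
and $v^*=-8$. Start SPI with weights $\mu_k$ from the pure pair $(a_1,u_1)$. A point mass makes WLSE linear, so $v_0=-12$ for every $\rho$. The unique saddle point is then $(a_2,u_2)$, which gives $v_1=-4$. The next saddle point is $(a_1,u_1)$ again.

SPI thus inherits van der Wal's cycle, with $E_k=4$ in every round. The error bound in [1, Corollary 2] is proportional to $|\log\mu_m|$, where $\mu_m$ is the largest weight, and it equals zero here. That bound therefore fails as stated: the underlying WLSE estimate needs the weight of a maximizing action, which can be zero. A positive floor on the weights gives a valid bound through Lemma 1. For $\gamma\ge0.9$, Corollary 1 shows that the resulting bound for uniform weights is nearly the best available to any rule of depth $0$.

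## V. Conclusion

For $\gamma\ge0.9$, we determined the best worst-case long-run loss of SPI over all weight rules of depth $0$, up to a relative error of $O(H^{-2}\log H)$. It is $\min\{H,\gamma H^2\log n/\rho\}$, and uniform weights achieve it to that accuracy. As $\gamma\to1$, a constant-factor improvement through the weights requires of order $H\log H$ sweeps. Without sweeps, a sampled target gives no nontrivial guarantee if its miss probability always stays at or above $5/H^2$. These are worst-case statements, and they do not exclude gains on particular tasks.

The lower bound relies on combining a smoothed PEV with an unsmoothed PIM. Suppose instead that PIM minimizes the uniformly smoothed operator $\widetilde{\mathcal T}^\pi$, in the manner of regularized policy iteration [16]. Monotonicity then gives $v_{k+1}\le\widetilde{\mathcal T}^{\pi_{k+1}}v_k\le\mathcal Tv_k$, and (2) gives $L_k\le\gamma^kH+H\log n/\rho$. Changing PIM thus saves a factor $\gamma H$ that no weight rule of depth $0$ can recover.

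Three questions remain open: the optimal loss for small discount factors, the constant in the critical depth $H\log H$ (between $1$ and $3$), and whether games of polynomial size give the sharp bound against randomized rules.
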